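\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[2]
\begin{document}

\title{Fully coupled quadratic BSDE with oblique reflection:\\ solvability and the size of the switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-Markovian systems of $n$ obliquely reflected BSDEs with constant switching costs. The generator is continuous and satisfies $|g_i|\le\alpha+\beta|y|+\frac\gamma2|z_i|^2+\frac\delta2|z|^2$, with no further structure. If the size $\kappa$ of the costs satisfies $n\delta(e^{\gamma\kappa/2}-1)/\gamma<1$, a solution exists on every time horizon for all data with a sufficiently high exponential moment. The constant $1$ is optimal for every even $n$. For $n=2$ we find the exact range of costs for which every equation in this class with bounded data is solvable. When $g_i$ depends on $z$ only through $z_i$, we obtain a unique bounded solution for costs of any size, assuming bounded data, the usual local Lipschitz condition and the absence of free loops. This is applied to switching with mode-dependent risk aversion.
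\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20.

\section{Introduction}
Let $W$ be a Brownian motion, $T>0$ and $n\ge2$. This paper concerns the obliquely reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{R}
\begin{cases}
Y_i(t)=\xi_i+\int_t^Tg_i(s,Y(s),Z(s))ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\quad t\in[0,T],\\
Y_i(t)\le\min\limits_{j\ne i}\{Y_j(t)+k_{i,j}\},\\
\int_0^T\Big(Y_i(s)-\min\limits_{j\ne i}\{Y_j(s)+k_{i,j}\}\Big)dK_i(s)=0,\quad i=1,\ldots,n,
\end{cases}
\end{equation}
with constant switching costs $k_{i,j}$. Each $g_i$ may grow quadratically in the whole matrix $z$:
\begin{equation}\label{growth}
|g_i(t,y,z)|\le\alpha(t)+\beta|y|+q_i(z),\qquad q_i(z):=\frac\gamma2|z_i|^2+\frac\delta2|z|^2 .
\end{equation}
We ask for which costs this bound, together with continuity, makes \eqref{R} solvable.

For Lipschitz generators such that $g_i$ depends on $z$ only through its $i$-th row $z_i$, the equation was solved by Hu and Tang \cite{HT1}, Hamad\`ene and Zhang \cite{HZ} and Chassagneux et al.\ \cite{CEK}. De Angelis et al.\ \cite{DFH} and Chassagneux and Richou \cite{CR} proved existence with dependence on all rows, for Markovian data and linear growth. The non-Markovian results of \cite{CR} require smooth domains and directions of reflection; see also B\'en\'ezet et al.\ \cite{BCR}. The work closest to the present one is that of Luo and Zhu \cite{LZ}, which we quote in its arXiv version of November 2021. They obtained existence and uniqueness for bounded $\xi$, positive costs obeying a strict triangle inequality, and
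\begin{equation}\label{LZ}
g_i(t,y,z)=h_i(t,y)+f(t,z_i),
\end{equation}
where $h_i$ is Lipschitz and the locally Lipschitz quadratic function $f$ is the same in every mode.

Without reflection, \eqref{growth} does not imply solvability, as Frei and dos Reis \cite{FR} showed. Global results for that case use diagonal, triangular or related structure \cite{HT2,XZ,FHT,FHT2}. Small quadratic interactions are allowed in \cite{FHT}, with a bound that depends on $\|\xi\|_\infty$ and $T$. Our starting point is that the reflection can take the place of such structure, because it confines $Y$ to a cylinder whose width is set by the costs. For a quantity $\kappa\le\max_{i\ne j}k_{i,j}$ measuring this width, we prove existence under the condition
\[
\Theta:=n\delta\,\frac{e^{\gamma\kappa/2}-1}{\gamma}<1 .
\]
This condition involves neither $\xi$ nor $T$, and the data need only have a sufficiently high exponential moment. It covers every subquadratic interaction when the costs are arbitrary, and every quadratic interaction when the costs are small. We show by counterexamples that the constant $1$ cannot be raised when $n$ is even, and for two modes we compute the exact threshold. Uniqueness is proved only in the diagonal case with bounded data. There it needs neither \eqref{LZ} nor a triangle inequality.

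The proof replaces the reflection by a penalty which keeps the solution in the cylinder and preserves \eqref{growth}. Bounded penalties go back to Lewy and Stampacchia \cite{LS}. A priori estimates come from a sufficiently curved convex body that spans the cylinder. The functions built from it are Lyapunov functions in the spirit of \cite{BF,XZ}, and we use them as convex functions are used for martingales on manifolds \cite{Ke,Da,JZ}. No comparison theorem is available, so we select convergent approximations by combining the measurable subsequence lemma of \cite{KS} with the Mittag-Leffler argument for inverse limits \cite[Ch.~II, \S3]{Bo}. For uniqueness we follow the optimal switching strategy, as in \cite{HT1,HZ,LZ}.

Section 2 contains the assumptions and the main results. Existence, uniqueness and sharpness are proved in subsections 2.1, 2.2 and 2.3. Section 3 treats a risk-sensitive switching problem.

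\section{Fully coupled quadratic BSDE with oblique reflection}
The Brownian motion $W$ is $d$-dimensional, $(\F_t)$ is its augmented filtration, $\mathcal P$ is the predictable $\sigma$-algebra, and $E_\tau=E[\,\cdot\,|\F_\tau]$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms on $\R^n$. Put $\mathbf e=(1,\ldots,1)\in\R^n$ and $[x]_a=(-a)\vee(x\wedge a)$ for $a\ge0$. We use the following spaces:
\begin{itemize}
\item $\mathcal S^p$, $p\in\{2,\infty\}$: continuous adapted processes $Y$ with $\sup_{t\le T}|Y(t)|\in L^p$;
\item $\mathcal H^2$: predictable processes $Z$ with $E\int_0^T|Z|^2ds<\infty$;
\item $BMO$: martingales $Z\cdot W=\int_0^\cdot ZdW$ for which $E_\tau\int_\tau^T|Z|^2ds$ is bounded uniformly over stopping times $\tau\le T$.
\end{itemize}
If $b\cdot W\in BMO$, then $\mathcal E_T(b\cdot W)$ is the density of an equivalent probability measure. If also $Z\cdot W\in BMO$, then $\int Z(dW-b\,ds)$ is a BMO martingale under that measure \cite[Theorems 2.3 and 3.6]{Ka}.

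In a solution $(Y,Z,K)$ of \eqref{R}, the processes $Y$ and $K$ are continuous and adapted, each $K_i$ is non-decreasing with $K_i(0)=0$, and $Z$ is predictable with $\int_0^T|Z|^2ds<\infty$ a.s. The costs are real numbers with $k_{i,i}=0$. Set
\[
\rho_i(y):=\min_{j\ne i}\{y_j+k_{i,j}\}-y_i,\qquad Q:=\{y\in\R^n:\ \rho_i(y)\ge0\text{ for all }i\}.
\]
Throughout, $Q$ is non-empty and $\xi$ is an $\F_T$-measurable random variable with values in $Q$; both are necessary for solvability. The set $Q$ is invariant under translation along $\mathbf e$, and $Q\cap\{y_1=0\}$ is compact. The size of the costs is
\[
\kappa:=\inf_{u\in\R^n}\max_{i\ne j}\,(k_{i,j}-u_i+u_j)\ \ge0 .
\]
If all $k_{i,j}$ with $i\ne j$ are equal, $\kappa$ is their common value. If $n=2$, then $\kappa=(k_{1,2}+k_{2,1})/2$. We also put
\[
\kappa^*(\gamma,\varepsilon):=2\int_0^1\frac{dp}{(1+p)\big(\gamma p+\varepsilon(1+p^2)\big)},\qquad\gamma,\varepsilon>0 .
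\]
The generator $g:\Omega\times[0,T]\times\R^n\times\R^{n\times d}\to\R^n$ is always measurable for the product of $\mathcal P$ and the Borel $\sigma$-algebra. Given $\gamma,\delta>0$, consider the following assumptions.
\begin{itemize}
\item[(A1)] $g$ is continuous in $(y,z)$, and \eqref{growth} holds for a constant $\beta\ge0$ and a predictable process $\alpha\ge0$.
\item[(A2)] Either $\Theta<1$, or $n=2$ and $\kappa<\kappa^*(\gamma,\delta)$.
\end{itemize}
We write $\Xi:=|\xi|+\int_0^T\alpha(s)ds$. The first main result is the following.

\begin{theorem}\label{exist}
Assume (A1) and (A2). There is a constant $\Lambda$, depending only on $n,(k_{i,j}),\gamma,\delta,\beta$ and $T$, such that if $E[e^{\Lambda\Xi}]<\infty$, then RBSDE \eqref{R} has a solution with $(Y,Z)\in\mathcal S^2\times\mathcal H^2$ and
\begin{equation}\label{LSineq}
0\le dK_i(t)\le\max_{j:\,Z_j(t)=Z_i(t)}(g_i-g_j)(t,Y(t),Z(t))\,dt .
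\end{equation}
If $\Xi$ is bounded, this solution satisfies $(Y,Z\cdot W)\in\mathcal S^\infty\times BMO$.
\end{theorem}

\begin{remark}
Suppose $|g_i|\le\alpha+\beta|y|+\frac\gamma2|z_i|^2+h(|z|)$ with $h$ continuous and $h(r)=o(r^2)$ at infinity. After adding a constant to $\alpha$, we may take $\delta$ as small as we wish, so the theorem applies to costs of any size. If we only know that $|g_i|\le\alpha+\beta|y|+\frac\delta2|z|^2$, we may take $\gamma$ small, and the theorem applies whenever $n\delta\kappa<2$.
\end{remark}

For uniqueness we use two other conditions.
\begin{itemize}
\item[(A3)] $\int_0^T|g(t,0,0)|dt$ is bounded, and for some $L>0$ and all $i$,
\[
|g_i(t,y,z)-g_i(t,\bar y,\bar z)|\le L|y-\bar y|+L(1+|z_i|+|\bar z_i|)|z_i-\bar z_i| .
\]
\item[(A4)] $k_{i_1,i_2}+\cdots+k_{i_{l-1},i_l}+k_{i_l,i_1}>0$ for all distinct $i_1,\ldots,i_l$ with $l\ge2$.
\end{itemize}

\begin{theorem}\label{unique}
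Assume (A3) and (A4), and let $\xi$ be bounded. Then RBSDE \eqref{R} has exactly one solution with $Y\in\mathcal S^\infty$. It satisfies $Z\cdot W\in BMO$ and \eqref{LSineq}.
\end{theorem}

\begin{remark}
The assumptions of \cite[Theorems 2.1 and 2.4]{LZ} imply (A3) and (A4). Under \eqref{LZ} the function $f$ cancels in \eqref{LSineq}, so $K$ is bounded. Hence Theorem \ref{unique} contains both of those theorems.
\end{remark}

The next result shows that a restriction such as (A2) is needed in Theorem \ref{exist}, even for locally Lipschitz generators.

\begin{theorem}\label{non}
Let $\gamma,\delta>0$ and $n_0=\lfloor n/2\rfloor$. Suppose that for some $u\in\R^n$,
\begin{equation}\label{large}
\kappa_0:=\min_{i\ne j}(k_{i,j}-u_i+u_j)\ge\kappa^*(\gamma,n_0\delta).
\end{equation}
Then there are a bounded $\xi$ and a random generator $g(t,z)$ for which RBSDE \eqref{R} has no solution with $(Y,Z)\in\mathcal S^2\times\mathcal H^2$. The generator satisfies (A1) with constant $\alpha$ and $\beta=0$, and
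\[
|g_i(t,z)-g_i(t,\bar z)|\le(\gamma+\delta)(|z|+|\bar z|)|z-\bar z| .
\]
If the inequality in \eqref{large} is strict, the data can be chosen so that no solution has $Y\in\mathcal S^2$.
\end{theorem}

Call the triple $(k,\gamma,\delta)$ \emph{solvable} if \eqref{R} has a solution with $(Y,Z\cdot W)\in\mathcal S^\infty\times BMO$ for all $g$ and $\xi$ such that (A1) holds and $\Xi$ is bounded.

\begin{corollary}\label{sharp}
\begin{itemize}
\item[(i)] For $n=2$, the triple $(k,\gamma,\delta)$ is solvable if and only if
\[
k_{1,2}+k_{2,1}<4\int_0^1\frac{dp}{(1+p)\big(\gamma p+\delta(1+p^2)\big)} .
\]
\item[(ii)] Let $n$ be even and $k_{i,j}=\kappa$ for all $i\ne j$. The triple is solvable if $\Theta<1$, and it is not solvable if $\Theta\ge(1+\sqrt2)/2$. For every $\Theta_0>1$ and $\gamma>0$ there are $\delta$ and $\kappa$ with $\Theta=\Theta_0$ for which it is not solvable.
\end{itemize}
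\end{corollary}

\subsection{Existence}
Three lemmas precede the proof of Theorem \ref{exist}. For a $C^2$ function $F$ on an open subset of $\R^n$, define the symmetric matrix
\[
\LL F:=\nabla^2F-\gamma\,\mathrm{diag}(|\partial_1F|,\ldots,|\partial_nF|)-\delta|\nabla F|_1I .
\]
For a non-decreasing $C^2$ function $\chi$, we have in the sense of quadratic forms
\begin{equation}\label{rules}
\LL(F+\tilde F)\ge\LL F+\LL\tilde F,\qquad \LL(\chi\circ F)=\chi'(F)\LL F+\chi''(F)\nabla F\nabla F^\top .
\end{equation}
Suppose $dY=-b\,dt+ZdW$ with $|b_i|\le\alpha+\beta|Y|+q_i(Z)$. By It\^o's formula, the drift of $F(Y)$ is at least
\begin{equation}\label{drift}
\tfrac12\mathrm{tr}\big(Z^\top\LL F(Y)Z\big)-|\nabla F(Y)|_1(\alpha+\beta|Y|).
\end{equation}

\begin{lemma}\label{body}
Under (A2) there is a compact convex set $B\subset\R^n$ with $C^2$ boundary such that $Q\subset\mathrm{int}B+\R\mathbf e$ and, at every boundary point,
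\begin{equation}\label{curv}
\mathrm{II}(\zeta,\zeta)>\sum_{i=1}^n|\nu_i|\big(\gamma\zeta_i^2+\delta|\zeta|^2\big)\qquad\text{for }0\ne\zeta\perp\nu .
\end{equation}
Here $\nu$ is the outer unit normal and $\mathrm{II}$ is the second fundamental form.
\end{lemma}

If a piece of $\partial B$ is a level set of $F$, and $\nabla F\ne0$ points outwards, then $\mathrm{II}=\nabla^2F/|\nabla F|$ on the tangent space. Thus \eqref{curv} says that $\LL F$ is positive definite on the orthogonal complement of $\nabla F$, for any such $F$.

\medskip
\begin{proof}
Suppose first that $\Theta<1$. The function $\phi(s)=\gamma^{-2}(e^{\gamma|s|}-1-\gamma|s|)$ is $C^2$ and satisfies $\phi''=1+\gamma|\phi'|$. Choose $r>\kappa/2$ with $n\delta\phi'(r)<1$, and $u$ with $k_{i,j}-u_i+u_j<2r$ for all $i\ne j$. Put
\[
F(y)=\sum_i\phi(y_i-u_i),\qquad B=\{F\le n\phi(r)\}.
\]
Then $Q\subset u+(-r,r)^n+\R\mathbf e\subset\mathrm{int}B+\R\mathbf e$, and $\LL F=(1-\delta|\nabla F|_1)I$. As a function of $\phi$, the quantity $|\phi'|$ has derivative $\gamma+1/|\phi'|$, so it is increasing and concave. Jensen's inequality gives $|\nabla F|_1\le n\phi'(r)$ on $\partial B$. Hence $\LL F$ is positive definite there.

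Suppose now that $n=2$ and $\kappa<\kappa^*(\gamma,\delta)$. For $\varepsilon>0$ and an angle $\varphi$, let
\[
\nu=(\cos\varphi,\sin\varphi),\qquad\nu^\perp=(-\sin\varphi,\cos\varphi),\qquad H(\varphi)=\sum_{i=1}^2|\nu_i|\big(\gamma(\nu_i^\perp)^2+\varepsilon\big).
\]
The function $H$ is positive, Lipschitz, even and $\pi/2$-periodic. Define a closed curve by
\begin{equation}\label{curve}
x'(\varphi)=\nu^\perp/H(\varphi),\qquad x(\varphi+\pi)=-x(\varphi),
\end{equation}
where the second relation fixes the constant of integration. The curve bounds a convex body $B_\varepsilon$ with $C^2$ boundary, outer normal $\nu$ and curvature $H$. The extreme values of $x_1-x_2$ are taken at $\varphi=-\pi/4$ and $\varphi=3\pi/4$. The symmetries of $H$ and the substitution $p=\tan\varphi$ give
\begin{equation}\label{width}
\max|x_1-x_2|=\frac12\int_{-\pi/4}^{3\pi/4}\frac{\cos\varphi+\sin\varphi}{H(\varphi)}d\varphi=2\int_0^{\pi/4}\frac{\cos\varphi}{H(\varphi)}d\varphi=\kappa^*(\gamma,\varepsilon).
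\end{equation}
We have $Q=u+\{|y_1-y_2|\le\kappa\}$ for a suitable $u$. It remains to take $B=u+B_\varepsilon$, with $\varepsilon>\delta$ so close to $\delta$ that $\kappa<\kappa^*(\gamma,\varepsilon)$.
\end{proof}

\begin{lemma}\label{lyap}
Under (A2) there are constants $\lambda,c>0$ and $C_1\ge1$, and $C^2$ functions $V,\Psi_1,\Psi_2,\ldots$ on a neighbourhood of $Q$, all depending only on $n,(k_{i,j}),\gamma,\delta$, with the following properties on $Q$:
\begin{itemize}
\item[(i)] $|y|_\infty\le V(y)\le|y|_\infty+C_1$, $\ |\nabla V|_1\le C_1$, and $\LL V+\lambda\nabla V\nabla V^\top\ge cI$;
\item[(ii)] for each $l$, $\LL\Psi_l\ge0$ and $(|\Psi_l|+|\nabla\Psi_l|_1)e^{-3\lambda|y|_\infty}$ is bounded;
\item[(iii)] for all $x\ne y$ in $Q$ there is $l$ with $\Psi_l(y)>\Psi_l(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use twice the following consequence of compactness. Let a symmetric matrix $A$ and a vector $w$ depend continuously on a parameter in a compact set, with $A$ positive definite on $w^\perp$. Then $A+\lambda ww^\top\ge cI$ for some $c>0$ and all large $\lambda$.

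(i) On the open set $\mathrm{int}B+\R\mathbf e$, define $v^\pm(y)=\min\{s:\ y\mp s\mathbf e\in B\}$. A line through an interior point of $B$ meets $\partial B$ transversally, so $v^\pm$ is $C^2$ by the implicit function theorem. Its level sets are translates of pieces of $\partial B$, and its gradient is non-zero and points outwards. Moreover $v^\pm(y+s\mathbf e)=v^\pm(y)\pm s$, so its derivatives are invariant along $\mathbf e$. By \eqref{curv} and the compactness of $Q\cap\{y_1=0\}$, there are $\lambda,c>0$ with
\begin{equation}\label{vpm}
\LL v^\pm+\lambda\nabla v^\pm(\nabla v^\pm)^\top\ge cI\quad\text{on }Q .
\end{equation}
The functions $\nabla v^\pm$, $v^\pm\mp y_1$ and $|y|_\infty-|y_1|$ are bounded on $Q$. Let $V=\lambda^{-1}\log(e^{\lambda v^+}+e^{\lambda v^-})+C$ with $C$ large. The bounds on $V$ and $\nabla V$ follow. By \eqref{rules} and \eqref{vpm}, $\LL e^{\lambda V}\ge c\lambda e^{\lambda V}I$, which is the last inequality in (i).

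(ii) and (iii). Fix $x\in Q$ and choose $s$ such that $x$ is interior to $B'=B+s\mathbf e$. Put $w^\pm=v^\pm\mp s$. A point of $Q$ lies in $B'$ exactly when $w^+\le0$ and $w^-\le0$ there. Also $w^\pm(x)\le-\eta$ for some $\eta>0$.

Let $\ell(y)=\inf\{r>0:\ x+(y-x)/r\in B'\}$. This function is convex, positively homogeneous about $x$, and $C^2$ away from $x$. By \eqref{curv} there is $p\ge3$ with $\LL\ell+(p-1)\nabla\ell\nabla\ell^\top\ge0$ on $\partial B'$. For $y\in B'\setminus\{x\}$, let $\bar y=x+(y-x)/\ell(y)\in\partial B'$. Since $\ell(y)\le1$, we have
\[
\nabla\ell(y)=\nabla\ell(\bar y),\qquad\nabla^2\ell(y)=\nabla^2\ell(\bar y)/\ell(y)\ge\nabla^2\ell(\bar y).
\]
Therefore the $C^2$ function $\ell^p$ satisfies
\[
\LL(\ell^p)(y)\ge p\,\ell(y)^{p-1}\big(\LL\ell+(p-1)\nabla\ell\nabla\ell^\top\big)(\bar y)\ge0,
\]
and $\LL(\ell^p)(x)=0$. Outside $B'$ we have $\LL(\ell^p)\ge-C(1+|y|)^{p-1}I$.

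The function $\chi(r)=((e^{\lambda r}-1)^+)^3$ is $C^2$, with $\chi''\ge\lambda\chi'\ge0$. Put $\Phi=\chi(w^++\eta)+\chi(w^-+\eta)$. By \eqref{rules} and \eqref{vpm},
\[
\LL\Phi\ge c\,\chi'(w^+\vee w^-+\eta)\,I\ge0\quad\text{on }Q .
\]
On $Q\setminus B'$ we have $w^+\vee w^->0$, so this lower bound is at least $c'e^{3\lambda|y|_\infty}I$ for some $c'>0$. Hence $\Psi^x=\ell^p+C'\Phi$ satisfies (ii) when $C'$ is large. It vanishes at $x$ and is positive elsewhere.

The relatively open sets $\{(x',y)\in Q^2:\Psi^x(y)>\Psi^x(x')\}$, $x\in Q$, thus cover the complement of the diagonal in $Q^2$. A countable subcover gives the sequence $(\Psi_l)$.
\end{proof}

The third lemma replaces monotone convergence. Let $\mathcal Y$ be a non-empty set of adapted $\R^n$-valued processes indexed by a subset of $[0,T]$. We call $\mathcal Y$ \emph{stable} if for all $Y,Y'\in\mathcal Y$, every $t$ in the index set and every $A\in\F_t$, there is $Y''\in\mathcal Y$ with
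\[
Y''(s)=\one_AY(s)+\one_{A^c}Y'(s)\qquad\text{for all }s\ge t .
\]
Nothing is required of $Y''$ before $t$. We shall use the following result \cite[Lemma 2]{KS}. If $\eta_m$ are $\F_t$-measurable random vectors in $\R^n$ with $\sup_m|\eta_m|<\infty$ a.s., then there are $\F_t$-measurable positive integers $\mu_1<\mu_2<\cdots$ such that $\eta_{\mu_l}$ converges a.s.

\begin{lemma}\label{select}
Let $\D\subset[0,T]$ be countable, and let $\mathcal Y_1\supset\mathcal Y_2\supset\cdots$ be stable sets of processes indexed by $\D$. Suppose there are finite random variables $R(t)$ with $|Y(t)|\le R(t)$ for all $Y\in\mathcal Y_1$ and $t\in\D$. Then there are $Y^m\in\mathcal Y_m$ such that $Y^m(t)$ converges in probability for every $t\in\D$.
\end{lemma}

\begin{proof}
For finite $\pi\subset\D$, let $\mathbb X_\pi$ be the set of adapted families $(x(t))_{t\in\pi}$ with $|x(t)|\le R(t)$. With the distance $\max_{t\in\pi}E[|x(t)-x'(t)|\wedge1]$ it is a separable metric space. The restriction of a stable set to a smaller index set is stable.

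\emph{Claim. If $\mathcal C_1\supset\mathcal C_2\supset\cdots$ are stable subsets of $\mathbb X_\pi$, then $\mathcal C=\bigcap_m\overline{\mathcal C_m}$ is stable, and in particular non-empty.}

We use induction on the cardinality of $\pi$, starting from the one-point space $\mathbb X_\emptyset$. Let $t=\min\pi$, let $p$ be the restriction to $\pi\setminus\{t\}$, and let $\mathcal C'=\bigcap_m\overline{p\,\mathcal C_m}$. The set $\mathcal C'$ is stable by the induction hypothesis.

Since $t$ is the first index, $\mathcal C_m$ is closed under $(x,x')\mapsto\one_Ax+\one_{A^c}x'$ for $A\in\F_t$. This property passes to $\overline{\mathcal C_m}$ and to $\mathcal C$. It also shows that $\overline{\mathcal C_m}$ contains $\sum_j\one_{A_j}x_j$ whenever $x_j\in\mathcal C_m$ and $(A_j)$ is a countable $\F_t$-measurable partition.

Clearly $p\,\mathcal C\subset\mathcal C'$. Conversely, given $x\in\mathcal C'$, choose $(\eta_m,x_m)\in\mathcal C_m$ with $x_m\to x$ a.s., where $\eta_m$ denotes the value at $t$. Choose $\F_t$-measurable $\mu_1<\mu_2<\cdots$ with $\eta_{\mu_l}\to\eta$ a.s. As $\mu_l\ge l$, we have $(\eta_{\mu_l},x_{\mu_l})\in\overline{\mathcal C_l}$. These elements converge to $(\eta,x)$, which therefore lies in $\mathcal C$. So $p\,\mathcal C=\mathcal C'$. It follows that $\mathcal C$ is non-empty and has the pasting property at the later indices as well. This proves the claim.

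Let $\pi_1\subset\pi_2\subset\cdots$ be finite sets with union $\D$, and let $p_l:\mathbb X_{\pi_{l+1}}\to\mathbb X_{\pi_l}$ be the restriction. A \emph{system} is a sequence of closed stable sets $\mathcal K_l\subset\mathbb X_{\pi_l}$ with $p_l\mathcal K_{l+1}\subset\mathcal K_l$. Systems are ordered by termwise inclusion. By the claim, the sets
\[
\mathcal K_l^0=\bigcap_m\overline{\mathcal Y_m|_{\pi_l}}
\]
form a system, and the termwise intersection of a decreasing sequence of systems is a system.

Enumerate the pairs $(l,O)$, where $O$ runs through a countable base of $\mathbb X_{\pi_l}$, and start from $(\mathcal K^0_l)$. At the step $(l,O)$, pass to a subsystem whose $l$-th term misses $O$ if there is one, and otherwise keep the current system. Let $(\mathcal K_l)$ be the intersection of the resulting sequence. It is minimal. Indeed, some term of a proper subsystem would miss a basic open set $O$ that meets the corresponding $\mathcal K_l$, and then $O$ would have been removed at the step $(l,O)$.

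By the claim, $(\overline{p_l\mathcal K_{l+1}})_l$ is a subsystem. Minimality shows that $p_l\mathcal K_{l+1}$ is dense in $\mathcal K_l$. We can thus choose $x_l\in\mathcal K_l$ successively, with $p_lx_{l+1}$ within $2^{-l}$ of $x_l$. Finally choose $Y^l\in\mathcal Y_l$ whose restriction to $\pi_l$ is within $2^{-l}$ of $x_l$. For each $t\in\D$, the sequence $Y^l(t)$ is Cauchy in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Fix the functions and constants of Lemma \ref{lyap}; assumption (A2) is not used again.

We may assume that $k_{i,l}\le k_{i,j}+k_{j,l}$ for all $i,j,l$. To see this, note that every loop has non-negative cost because $Q\ne\emptyset$. So we can replace $k_{i,j}$ by the least cost $\hat k_{i,j}\le k_{i,j}$ of a chain from $i$ to $j$, and this leaves $Q$ unchanged. If a cheapest chain from $i$ to $j\ne i$ first visits $l\ne i$, then $y_j+\hat k_{i,j}\ge y_l+k_{i,l}$ for $y\in Q$. Hence $\rho_i$ is unchanged on $Q$.

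\medskip\noindent\textbf{Step 1.} We construct approximations with values in $Q$. For an integer $m\ge1$ let
\begin{align*}
\theta_i^m(t,y,z)&=m\wedge\big(\alpha(t)+\beta|y|+q_i(z)\big),\\
\tilde g_i^m(t,y,z)&=\inf_{y',z'}\big\{[g_i(t,y',z')]_m+m^2(|y-y'|+|z-z'|)\big\},\qquad g_i^m=[\tilde g_i^m]_{\theta_i^m}.
\end{align*}
These functions are bounded and Lipschitz in $(y,z)$, uniformly in $(\omega,t)$. Only points within distance $2/m$ of $(y,z)$ matter in the infimum. By (A1), $g^m\to g$ locally uniformly in $(y,z)$ for each $(\omega,t)$. Define the penalized generator
\[
G_i^m(t,y,z)=\min_{1\le j\le n}\big\{g_j^m(t,y,z)+m^2(y_j+k_{i,j}-y_i)^++(m+\gamma)|z_i-z_j|\big\}.
\]
It is Lipschitz and has the following properties:
\begin{align}
&-\theta_i^m\le G_i^m\le g_i^m\le\theta_i^m,\label{G1}\\
&G_i^m=g_i^m\quad\text{if }\rho_i(y)\ge2/m,\label{G2}\\
&G_i^m\le G_j^m+(m+\gamma)|z_i-z_j|\quad\text{if }y_i\ge y_j+k_{i,j}.\label{G3}
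\end{align}
The upper bound in \eqref{G1} comes from the term $j=i$. For the lower bound, note that $r\mapsto m\wedge\frac\gamma2r^2$ has Lipschitz constant $\sqrt{2\gamma m}\le m+\gamma$, so that $\theta_j^m\le\theta_i^m+(m+\gamma)|z_i-z_j|$. Property \eqref{G2} follows from $|g_j^m|\le m$. In the situation of \eqref{G3}, the triangle inequality for the costs gives $y_l+k_{i,l}-y_i\le y_l+k_{j,l}-y_j$ for every $l$, and the two minima can be compared term by term.

Let $\mathcal N_m$ be the set of bounded predictable integer-valued processes $\mu\ge m$. For $\mu\in\mathcal N_1$, the BSDE
\[
Y^\mu(t)=\xi+\int_t^TG^{\mu(s)}(s,Y^\mu(s),Z^\mu(s))ds-\int_t^TZ^\mu(s)dW(s)
\]
has a bounded Lipschitz generator and a square integrable terminal value. It therefore has a unique solution in $\mathcal S^2\times\mathcal H^2$ \cite{PP}. Put $\Delta=Y_i^\mu-Y_j^\mu-k_{i,j}$, so that $\Delta(T)\le0$. It\^o's formula and \eqref{G3} give
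\[
E(\Delta(t)^+)^2+E\int_t^T\one_{\{\Delta>0\}}|Z_i^\mu-Z_j^\mu|^2ds\le2(\|\mu\|_\infty+\gamma)E\int_t^T\Delta^+|Z_i^\mu-Z_j^\mu|ds .
\]
By the inequalities of Young and Gronwall, $\Delta^+=0$. Thus $Y^\mu$ takes values in $Q$. By \eqref{G1}, the bound \eqref{drift} applies to $Y^\mu$.

\medskip\noindent\textbf{Step 2.} We prove estimates that are uniform in $\mu$, by an exponential transform as in \cite{BH}. Let $\beta'=C_1\beta\sqrt n$, $\Lambda_0=\lambda C_1e^{\beta'T}$ and $\Lambda=8\Lambda_0$. Set
\[
U(t)=e^{\beta't}V(Y^\mu(t))+C_1\int_0^te^{\beta's}\alpha(s)ds\ \ge\ |Y^\mu(t)|_\infty .
\]
By \eqref{drift} and Lemma \ref{lyap}(i), the drift of $U$ is at least
\[
\tfrac12e^{\beta't}\big(c|Z^\mu|^2-\lambda|\nabla V(Y^\mu)^\top Z^\mu|^2\big),
\]
while $d\langle U\rangle=e^{2\beta't}|\nabla V(Y^\mu)^\top Z^\mu|^2dt$. Hence $e^{\lambda U}-\frac{c\lambda}2\int_0^\cdot|Z^\mu|^2ds$ is a local submartingale.

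The generator is bounded, so $|Y^\mu(t)|\le E_t|\xi|+C_\mu$. Jensen's inequality then gives $e^{\lambda U(t)}\le C'_\mu E_te^{\Lambda_0\Xi}$, and by Doob's inequality the local submartingale is a true one. Since $\lambda U(T)\le\Lambda_0(1+\Xi)$, for every stopping time $\tau\le T$ we obtain
\begin{equation}\label{apriori}
e^{\lambda|Y^\mu(\tau)|_\infty}+\frac{c\lambda}2E_\tau\int_\tau^T|Z^\mu|^2ds\le N(\tau):=E_\tau\big[e^{\Lambda_0(1+\Xi)}\big].
\end{equation}
By the choice of $\Lambda$, the variable $N^*=\sup_tN(t)$ lies in $L^8$.

Let $A(t)=\int_0^t|Z^\mu|^2ds$. Then $A(T)\in L^2$ by the Burkholder-Davis-Gundy inequality, because $\xi\in L^4$ and the generator is bounded. By \eqref{apriori},
\[
E[A(T)^2]=2E\int_0^TE_t[A(T)-A(t)]\,dA(t)\le\frac4{c\lambda}E[N^*A(T)] .
\]
Consequently
\begin{equation}\label{L2}
\sup_\mu E\Big[\Big(\int_0^T\big(\alpha+|Y^\mu|+|Z^\mu|^2\big)ds\Big)^2\Big]<\infty .
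\end{equation}

\medskip\noindent\textbf{Step 3.} We select a limit and show that it is continuous. Let $\D$ be the set of dyadic multiples of $T$ in $[0,T]$, and let $\mathcal Y_m=\{Y^\mu|_\D:\mu\in\mathcal N_m\}$. These sets are stable. Indeed, given $\mu,\mu'\in\mathcal N_m$ and $A\in\F_t$, let $\mu''=m$ on $[0,t]$ and $\mu''=\one_A\mu+\one_{A^c}\mu'$ on $(t,T]$. Uniqueness for Lipschitz BSDEs gives $Y^{\mu''}=\one_AY^\mu+\one_{A^c}Y^{\mu'}$ on $[t,T]$.

Apply Lemma \ref{select}, using \eqref{apriori}, and pass to a subsequence. We obtain $\mu_m\in\mathcal N_m$ such that $(Y^m,Z^m):=(Y^{\mu_m},Z^{\mu_m})$ satisfies $Y^m(t)\to\eta(t)\in Q$ a.s.\ for every $t\in\D$.

Let $\Gamma(t)=\int_0^tN^3(\alpha+N)ds$, so that $\Gamma(T)\le C(N^*)^4\in L^2$. By \eqref{drift}, \eqref{apriori} and Lemma \ref{lyap}(ii), there are constants $c_l$ independent of $m$ such that
\[
S_l^m:=\Psi_l(Y^m)+c_l\Gamma
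\]
is a submartingale. For fixed $l$, all these processes are dominated by one multiple of $(N^*)^4$. Hence $\Psi_l(\eta)+c_l\Gamma$ is a submartingale indexed by $\D$. Almost surely, for every $l$, it has one-sided limits along $\D$ at all points of $[0,T]$.

The paths of $\eta$ are bounded, and the $\Psi_l$ separate the points of $Q$. So $\eta$ also has one-sided limits along $\D$. Put $Y(t)=\eta(t+)$ for $t<T$, and $Y(T)=\xi$. Then $Y$ is adapted, c\`adl\`ag and $Q$-valued, and $S_l:=\Psi_l(Y)+c_l\Gamma$ is a c\`adl\`ag submartingale of class (D).

In the Doob-Meyer decomposition of $S_l$ the martingale part is continuous, since the filtration is Brownian. Thus $S_l$ has no negative jumps, that is, $\Psi_l(Y(t-))\le\Psi_l(Y(t))$ for all $t$ and $l$. By Lemma \ref{lyap}(iii), $Y$ is continuous. For $t\in\D$, the submartingale property also gives $\Psi_l(\eta(t))\le E_t\Psi_l(Y(t))=\Psi_l(Y(t))$ for all $l$. Hence $\eta(t)=Y(t)$.

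\medskip\noindent\textbf{Step 4.} We show that $(Y^m,Z^m)$ converges in $\mathcal S^2\times\mathcal H^2$. Fix $l$ and a grid $0=t_0<\cdots<t_J=T$ in $\D$ of mesh $h$. Let $w_l$ be the pathwise modulus of continuity of $S_l$. For $t\in[t_{j-1},t_j]$ we have $S_l^m(t)\le E_tS_l^m(t_j)$. Therefore, for all $t$,
\[
S_l^m(t)-S_l(t)\le E_t\Big[\sum_{j=1}^J|S_l^m(t_j)-S_l(t_j)|+w_l(h)\Big].
\]
Apply Doob's inequality, let $m\to\infty$ and then let $h\to0$. Dominated convergence yields
\begin{equation}\label{oneside}
\sup_t\big(\Psi_l(Y^m(t))-\Psi_l(Y(t))\big)^+\to0\quad\text{in }L^2,\text{ for every }l .
\end{equation}
Fix $R,\varepsilon>0$. The pairs $(x,y)\in Q^2$ with $|x|,|y|\le R$ and $|x-y|\ge\varepsilon$ form a compact set. By Lemma \ref{lyap}(iii), there is $l_0$ such that $\max_{l\le l_0}(\Psi_l(y)-\Psi_l(x))>1/l_0$ on this set. Together with \eqref{apriori} and \eqref{oneside}, this shows that $\sup_t|Y^m(t)-Y(t)|\to0$ in probability. By domination, $Y^m\to Y$ in $\mathcal S^2$.

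Now apply It\^o's formula to $|Y^m-Y^{m'}|^2$. By \eqref{G1}, \eqref{L2} and the Cauchy-Schwarz inequality,
\[
E\int_0^T|Z^m-Z^{m'}|^2ds\le C\,E\Big[\sup_t|Y^m(t)-Y^{m'}(t)|^2\Big]^{1/2}.
\]
So $Z^m$ converges in $\mathcal H^2$ to some $Z$. After passing to a subsequence, $(Y^m,Z^m)\to(Y,Z)$ also $P\otimes dt$-a.e.

\medskip\noindent\textbf{Step 5.} We identify the reflection. Put
\[
f^m=g^{\mu_m}(\cdot,Y^m,Z^m),\qquad K^m(t)=\int_0^t\big(f^m-G^{\mu_m}(\cdot,Y^m,Z^m)\big)ds .
\]
Each $K_i^m$ is non-decreasing by \eqref{G1}. The processes $\alpha+\beta|Y^m|+q_i(Z^m)$ converge in $L^1(P\otimes dt)$. Hence $f^m$ and $\dot K^m:=dK^m/dt$ are uniformly integrable. Since $\mu_m\ge m$, we have $f^m\to g(\cdot,Y,Z)$ a.e., and so in $L^1(P\otimes dt)$. It follows that $E\sup_t|K^m(t)-K(t)|\to0$, where
\[
K(t):=Y(t)-Y(0)+\int_0^tg(s,Y,Z)ds-\int_0^tZdW .
\]
Thus $K$ is continuous and non-decreasing, and the first two relations in \eqref{R} hold. By \eqref{G2},
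\[
0\le\int_0^T\rho_i(Y^m)dK_i^m\le\frac2mK_i^m(T).
\]
Along a subsequence, $(Y^m,K^m)$ converges uniformly a.s. Passing to the limit gives the third relation.

The definition of $G^m$ implies $\dot K_i^m\le\max_j\{f_i^m-f_j^m-m|Z_i^m-Z_j^m|\}$. The terms with $Z_j\ne Z_i$ tend to $-\infty$, so $\limsup_m\dot K_i^m$ is a.e.\ at most the density on the right of \eqref{LSineq}. Uniform integrability now gives \eqref{LSineq}. Finally, \eqref{apriori} passes to the limit. If $\Xi$ is bounded, so is $N$, and hence $(Y,Z\cdot W)\in\mathcal S^\infty\times BMO$.
\end{proof}

\subsection{Uniqueness}
Assume (A4), and let $(\bar Y,\bar Z,\bar K)$ solve \eqref{R} on $[t,T]$. We use the switching strategy of \cite{HT1,HZ}. Set $\tau_0=t$, $a_0=i$ and
\begin{equation}\label{strategy}
\tau_{l+1}=\inf\{s\ge\tau_l:\ \rho_{a_l}(\bar Y(s))=0\}\wedge T .
\end{equation}
If $\tau_{l+1}<T$, let $a_{l+1}$ be the least $j\ne a_l$ with $\bar Y_{a_l}(\tau_{l+1})=\bar Y_j(\tau_{l+1})+k_{a_l,j}$. Otherwise let $a_{l+1}=a_l$.

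Almost surely $\tau_l=T$ for large $l$. Suppose this fails on some path, and let $\tau=\lim\tau_l$. From some index on, each pair $(a_l,a_{l+1})$ is one that occurs infinitely often. By continuity, such pairs satisfy $\bar Y_{a_l}(\tau)=\bar Y_{a_{l+1}}(\tau)+k_{a_l,a_{l+1}}$. Some of them form a loop, whose cost is then zero. This contradicts (A4).

Put $a(s)=a_l$ on $(\tau_l,\tau_{l+1}]$. By construction, $\bar K_{a_l}$ is constant on $[\tau_l,\tau_{l+1}]$.

\begin{lemma}\label{compare}
Assume (A4), and let $(Y,Z,K)$ be another solution on $[t,T]$. For all $s\in[t,T]$,
\[
Y_i(t)-\bar Y_i(t)\le|Y(s)-\bar Y(s)|_\infty+\int_t^s\big(g_a(r,Y,Z)-g_a(r,\bar Y,\bar Z)\big)dr-\int_t^s(Z_a-\bar Z_a)dW .
\]
\end{lemma}

\begin{proof}
Let $\Delta=Y-\bar Y$. On $[\tau_l,\tau_{l+1}]$ the process $\bar K_{a_l}$ is constant and $K_{a_l}$ is non-decreasing, so
\[
d\Delta_{a_l}\ge-\big(g_{a_l}(r,Y,Z)-g_{a_l}(r,\bar Y,\bar Z)\big)dr+(Z_{a_l}-\bar Z_{a_l})dW .
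\]
At time $\tau_{l+1}$ we have $Y_{a_l}\le Y_{a_{l+1}}+k_{a_l,a_{l+1}}$, while equality holds for $\bar Y$. Hence $\Delta_{a_l}(\tau_{l+1})\le\Delta_{a_{l+1}}(\tau_{l+1})$. Summing over the finitely many intervals up to time $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
By (A3), $|g_i|\le\alpha+L|y|+\frac\gamma2|z_i|^2$ with $\alpha=|g(\cdot,0,0)|+L$ and $\gamma=4L$. So (A1) holds for every $\delta>0$, and (A2) holds when $\delta$ is small. Theorem \ref{exist} gives a solution with the stated properties.

Every solution with $Y\in\mathcal S^\infty$ has $Z\cdot W\in BMO$. Indeed, since $dK_i\ge0$, the finite variation part of $e^{2\gamma Y_i}$ dominates
\[
2\gamma e^{2\gamma Y_i}\Big(\frac\gamma2|Z_i|^2-\alpha-L|Y|\Big)dt .
\]
Localizing and taking conditional expectations bounds $E_\tau\int_\tau^T|Z_i|^2ds$ uniformly in $\tau$.

Take two such solutions, fix $t$ and $i$, and let $a$ be as above. By (A3),
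\[
g_a(\cdot,Y,Z)-g_a(\cdot,\bar Y,\bar Z)\le L|Y-\bar Y|+(Z_a-\bar Z_a)b
\]
on $(t,T]$, for a predictable $b$ with $|b|\le L(1+|Z|+|\bar Z|)$. We set $b=0$ on $[0,t]$. Under the measure with density $\mathcal E_T(b\cdot W)$, the process $\int_t^\cdot(Z_a-\bar Z_a)(dW-b\,dr)$ is a martingale. Let $u(t)=\|\sup_{s\ge t}|Y(s)-\bar Y(s)|_\infty\|_\infty$. Taking conditional expectations under this measure in Lemma \ref{compare}, with $s=T$, gives
\[
Y_i(t)-\bar Y_i(t)\le L\sqrt n\int_t^Tu(r)dr .
\]
The same bound holds with the two solutions exchanged. Gronwall's inequality yields $Y=\bar Y$. Comparing martingale parts gives $Z=\bar Z$, and then $K=\bar K$.
\end{proof}

\subsection{Proofs of Theorem \ref{non} and Corollary \ref{sharp}}
The counterexample runs a fast Brownian motion around the curve \eqref{curve}. This curve plays the part that a closed geodesic plays for martingales on a manifold.

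\medskip
\begin{proof}[Proof of Theorem \ref{non}]
\textbf{Step 1.} We reparametrize the curve. Choose $\varepsilon\in(0,n_0\delta]$ with $\kappa^*(\gamma,\varepsilon)\le\kappa_0$, taking $\varepsilon<n_0\delta$ if \eqref{large} is strict. In the notation of \eqref{curve}, put
\[
w_i(\varphi)=\mathrm{sgn}(\nu_i)\big(\gamma(\nu_i^\perp)^2+\varepsilon\big),\quad i=1,2,\qquad \sigma(\varphi)=\exp\Big(-\int_0^\varphi\frac{w\cdot\nu^\perp}{H}\Big).
\]
Then $w\cdot\nu=H$. The integrand is bounded, odd and $2\pi$-periodic, so $\sigma$ is positive, Lipschitz and periodic. Let $\varphi(s)$, $s\in\R$, solve $\varphi'=\sigma(\varphi)H(\varphi)$ with $\varphi(0)=0$, and set $\tilde x(s)=x(\varphi(s))$. The derivative $\tilde x'=\sigma\nu^\perp$ is Lipschitz. Outside a discrete set,
\[
\tilde x''=-\sigma^2\big((w\cdot\nu^\perp)\nu^\perp+H\nu\big)=-\sigma^2w,\qquad\text{so that}\qquad|\tilde x_i''|=\gamma(\tilde x_i')^2+\varepsilon|\tilde x'|^2 .
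\]
We put $\tilde x''=0$ on the exceptional set.

Let $\psi:\R\to\R^n$ have its first $n_0$ coordinates equal to $\tilde x_1$ and the others equal to $\tilde x_2$. Then $|\psi'|^2\ge n_0|\tilde x'|^2$. Set $\eta=\frac12(n_0\delta-\varepsilon)\min\sigma^2\ge0$. Using also \eqref{width}, we obtain
\begin{equation}\label{psi}
|\psi_i-\psi_j|\le\kappa_0,\qquad\tfrac12|\psi_i''|+\eta\le q_i(\psi'),\qquad\inf|\psi'|>0,
\end{equation}
where $q_i(\psi')=\frac\gamma2(\psi_i')^2+\frac\delta2|\psi'|^2$.

\medskip\noindent\textbf{Step 2.} We define the data. Let $M$ be an $\F_{T/2}$-measurable random variable with values in the positive integers and $E[M^2]=\infty$. Let $\varrho=1-1/(2M^2)$. For $t\in[T/2,T]$ put $\hat W(t)=M(W_1(t)-W_1(T/2))$ and
\[
\hat Y(t)=u+\varrho\,\psi(\hat W(t))+\varrho\,\eta M^2(T-t)\mathbf e .
\]
Since $\psi'$ is Lipschitz, It\^o's formula applies. It gives $d\hat Y=-b\,dt+\hat ZdW$ with
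\[
b=\varrho M^2\big(\eta\mathbf e-\tfrac12\psi''(\hat W)\big),\qquad\hat Z=\varrho M\big(\psi'(\hat W),0,\ldots,0\big).
\]
Let $\alpha=\max_i\sup q_i(\psi')$. By \eqref{psi},
\[
|b_i|\le\varrho M^2q_i(\psi'(\hat W))=q_i(\hat Z)+\varrho(1-\varrho)M^2q_i(\psi'(\hat W))\le q_i(\hat Z)+\alpha,
\]
and
\begin{equation}\label{gap}
\rho_i(\hat Y)\ge(1-\varrho)\kappa_0=\frac{\kappa_0}{2M^2}.
\end{equation}
Define
\[
\xi=\hat Y(T),\qquad g_i(t,z)=\one_{\{t>T/2\}}\,[b_i(t)]_{\alpha+q_i(z)} .
\]
Then $\xi$ is bounded and takes values in $Q$, and $g$ has the properties listed in the theorem. Since $g(\cdot,\hat Z)=b$ on $(T/2,T]$, the triple $(\hat Y,\hat Z,0)$ solves \eqref{R} on $[T/2,T]$.

\medskip\noindent\textbf{Step 3.} Let $(Y,Z,K)$ be a solution with $Y\in\mathcal S^2$. We show that $(Y,Z)=(\hat Y,\hat Z)$ on $[T/2,T]$. Fix $m$ and work on the event $A=\{M=m\}\in\F_{T/2}$. On this event $\hat Y$ is bounded, $|g_i|\le C_m$ for a constant $C_m>0$, and $g$ is uniformly Lipschitz in $z$.

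Suppose that $Y(t_1)=\hat Y(t_1)$ on $A$ for some $t_1\in(T/2,T]$. Condition (A4) holds because $\kappa_0>0$. Apply Lemma \ref{compare} to the two solutions in both orders, localize the stochastic integral and take conditional expectations. This gives
\[
|Y(t)-\hat Y(t)|_\infty\le2C_m(t_1-t)\quad\text{on }A,\qquad t\in[T/2,t_1].
\]
Let $h=\kappa_0/(16m^2C_m)$ and $t_0=(t_1-h)\vee(T/2)$. By \eqref{gap}, all $\rho_i(Y)$ are positive on $A\times[t_0,t_1]$, so $K$ is constant there. On $[t_0,t_1]$ the pairs $\one_A(Y,Z)$ and $\one_A(\hat Y,\hat Z)$ therefore solve the same BSDE, with the bounded Lipschitz generator $\one_Ag$. Both lie in $\mathcal S^2\times\mathcal H^2$ on this interval, by the Burkholder-Davis-Gundy inequality. Hence they coincide.

The step $h$ does not depend on $t_1$. Starting from $t_1=T$, we reach $T/2$ in finitely many steps. As $m$ was arbitrary, $(Y,Z)=(\hat Y,\hat Z)$ on $[T/2,T]$.

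Consequently $\int_0^T|Z|^2ds\ge\frac T8M^2\inf|\psi'|^2$, and so $Z\notin\mathcal H^2$. If \eqref{large} is strict, then $\eta>0$ and $Y(T/2)=\hat Y(T/2)$ is not integrable. This contradicts $Y\in\mathcal S^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
(i) Choosing $u_1-u_2=(k_{1,2}-k_{2,1})/2$ gives $\kappa_0=\kappa$. The statement follows from Theorems \ref{exist} and \ref{non}.

(ii) The first assertion is contained in Theorem \ref{exist}. For the other two, by Theorem \ref{non} with $u=0$, it suffices to show that $\kappa\ge\kappa^*(\gamma,\varepsilon)$ for $\varepsilon=n\delta/2$. The definition of $\Theta$ and the substitution $p=s/(2-s)$ give
\[
\frac\kappa2=\frac1\gamma\log\Big(1+\frac{\Theta\gamma}{2\varepsilon}\Big),\qquad\frac{\kappa^*(\gamma,\varepsilon)}2=\int_0^1\frac{ds}{\gamma s+2\varepsilon h(s)},\qquad h(s):=\frac2{2-s}-s .
\]
Since $h\ge2\sqrt2-2$, the integral is at most $\frac1\gamma\log\big(1+\frac{1+\sqrt2}2\cdot\frac\gamma{2\varepsilon}\big)$. This proves the second assertion.

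For the third, fix $\gamma$, let $\delta\to0$, and choose $\kappa$ so that $\Theta=\Theta_0$. Since $h(s)\ge1-s/2$,
\[
\frac{\kappa^*(\gamma,\varepsilon)}2\le\frac1{\gamma-\varepsilon}\log\frac{\gamma+\varepsilon}{2\varepsilon}=\frac1\gamma\log\frac\gamma{2\varepsilon}+o(1)=\frac\kappa2-\frac{\log\Theta_0}\gamma+o(1).
\]
The right-hand side is smaller than $\kappa/2$ for small $\delta$.
\end{proof}

\section{Risk-sensitive optimal switching with mode-dependent risk aversion}
We extend the switching problem of \cite[Section 3]{LZ} by giving each mode its own risk aversion $\gamma_i>0$. We assume the following.
\begin{itemize}
\item[(H1)] $X$ is a strong solution of the functional SDE $dX(t)=\sigma(t,X)dW(t)$. The processes $b_i(t,X)\in\R^d$ and $l_i(t,X)\in\R$ are bounded and predictable, and $\xi$ is bounded.
\item[(H2)] The costs are non-negative and satisfy (A4).
\end{itemize}
A strategy starting from mode $i$ consists of stopping times $0=\tau_0\le\tau_1\le\cdots\le T$ and $\F_{\tau_j}$-measurable modes $a_j$ with $a_0=i$. We require that a.s.\ $\tau_j=T$ for large $j$, and that $a_j=a_{j-1}$ on $\{\tau_j=T\}$. The number of switches need not be bounded. Put $a(s)=a_j$ on $(\tau_j,\tau_{j+1}]$ and $A^a=\sum_{j\ge1}k_{a_{j-1},a_j}$.

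For a predictable $v$ with $v\cdot W\in BMO$, let $P^{a,v}$ have density $\mathcal E_T((b_a+v)\cdot W)$. Then $W^{a,v}=W-\int_0^\cdot(b_a+v)ds$ is a Brownian motion under $P^{a,v}$. Under $P^{a,0}$, the process $X$ is a weak solution of the switched equation with drift $\sigma b_a$. Define
\[
C^a=\xi_{a(T)}+A^a+\int_0^Tl_a(s,X)ds,\qquad J(a)=\sup_vE^{a,v}\Big[C^a-\int_0^T\frac{|v|^2}{2\gamma_a}ds\Big].
\]
If all $\gamma_i$ equal $1$ and $A^a$ is bounded, the variational formula for exponential moments gives $J(a)=\log E^{a,0}[e^{C^a}]$. This is the logarithm of the criterion in \cite{LZ}.

The generator
\[
g_i(t,z)=l_i(t,X)+z_ib_i(t,X)+\frac{\gamma_i}2|z_i|^2
\]
satisfies (A3). It has the form \eqref{LZ} only when $b_i$ and $\gamma_i$ do not depend on $i$. Let $(Y,Z,K)$ be the solution given by Theorem \ref{unique}.

\begin{theorem}
Assume (H1) and (H2), and fix a mode $i$.
\begin{itemize}
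\item[(i)] Every strategy $a$ starting from $i$ satisfies $J(a)\ge Y_i(0)$.
\item[(ii)] The strategy $a^*$ defined by \eqref{strategy} with $\bar Y=Y$ and $t=0$ satisfies $J(a^*)=Y_i(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Sum the equations for $Y_{a_j}$ over the intervals $[\tau_j,\tau_{j+1}]$. Since $K$ is non-decreasing and $Y$ takes values in $Q$,
\begin{align*}
Y_i(0)&\le\xi_{a(T)}+A^a+\int_0^Tg_a(s,Z)ds-\int_0^TZ_adW\\
&=C^a-\int_0^T\frac{|v|^2}{2\gamma_a}ds+\int_0^T\frac{|v-\gamma_aZ_a^\top|^2}{2\gamma_a}ds-\int_0^TZ_adW^{a,v}.
\end{align*}
The last integral has mean zero under $P^{a,v}$, because $Z\cdot W\in BMO$. Taking $v=\gamma_aZ_a^\top$ proves (i).

Under $a^*$, the active component of $K$ is constant between switches, and each switch takes place where the corresponding constraint is an equality. So the inequality above is an equality. Taking expectations for an arbitrary $v$ gives $J(a^*)\le Y_i(0)$, and (ii) follows from (i).
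\end{proof}

\end{document}
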